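# User Reweighting Makes Every Local Equilibrium Approximately Optimal for Distance-Based Relevance, Given Extra Creators

Claude

*Autonomous unpublished manuscript*

## Abstract

Creators who revise their content by small trial steps settle at local Nash equilibria. Under standard rewards, these can leave much of the audience unserved, however many creators there are. Yao et al. (2024a) proposed raising the weights of under-served users and found that it helps in practice. We prove that a version of this idea controls all local equilibria at once.

We assume that a user's loss is her Euclidean distance to the recommended content, and that creators share a convex strategy set containing the users. The mechanism matches over all creators and pays them through one common vector of unclipped user weights. For every population in $\mathbb R^d$, with high probability over a random ordering of the users, every local equilibrium of $\tilde O(kd)$ creators has average loss at most $2+\varepsilon$ times that of the best placement of $k$ items, plus a small additive term. A deterministic variant protects every individual user, with $\tilde O(k)$ creators and factor $\tilde O(d)$. If $\tilde O(kd^2)$ creators take turns making small better responses, they reach the average-loss guarantee in polynomial time from any start. The proof adapts Earnshaw's argument that electrostatic forces admit no stable equilibrium.

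## 1. Introduction

A recommendation platform can only show what its creators produce, and creators produce what the platform rewards. Most welfare guarantees for this competition assume that a creator can find her best strategy anywhere in the content space, or can learn without regret. Real creators change their content a little, see whether it pays, and keep the change if it does.

Yao et al. (2024a) modeled this behavior by *local better response* (LBR) and showed that it can end in a poor *local Nash equilibrium* (LNE). Their remedy gives each user a weight that decays exponentially in her satisfaction. It raised welfare in simulations and in a three-week experiment on a large platform. Their analysis, however, concerns one small weight update for mutually orthogonal users. This leaves the central question open: *can reweighting guarantee good welfare on an arbitrary population, whichever local equilibrium the creators reach?*

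The difficulty is that an LNE only resists arbitrarily small deviations. Price-of-anarchy proofs let each creator jump to her position in an optimal solution, and that step is unavailable here.

We give a positive answer for distance-based relevance. The benchmark is a planner with fewer creators, as in the resource augmentation of Roughgarden and Tardos (2002). Our mechanism assigns no targets and treats all creators alike. The payments generated by a user depend only on her own distances to the content and on a fixed label. Below, $\tilde O$ hides polynomial factors in $1/\varepsilon$ and logarithms of the problem size, the inverse additive error and the inverse failure probability. Our contributions are as follows.

1. **A guarantee for each user.** With $n=\tilde O(k)$ creators, every LNE serves every user within $O(d+\log n)$ times the optimal $k$-center radius, up to a small additive error (Theorem 1 and Corollary 1).
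2. **A guarantee for total welfare.** With random user labels and $\tilde O(kd)$ creators, with high probability every LNE has average loss within $2+\varepsilon$ times the $k$-item optimum, again up to a small additive error (Theorem 2). Nothing is assumed about the shape of the population.
3. **A guarantee for the dynamics.** With a further $\tilde O(d)$ factor of creators, turn-taking LBR with a small step attains these bounds in polynomial time and keeps them forever (Theorem 3).

## 2. Related Work

Ben-Porat and Tennenholtz (2018) studied recommendation as a game among content providers. Yao et al. (2023a) bounded the welfare loss of top-$K$ recommendation for no-regret creators. Yao et al. (2023b) designed anonymous rewards whose potential is the welfare itself, but a local maximum of welfare can still be poor. Later work treats production volume (Yao et al., 2024b) and spillovers (Ohayon et al., 2026). Prasad et al. (2023) let the platform prompt individual creators, which we do not allow.

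On local behavior, Hron et al. (2022) computed LNE of exposure games, and Wang et al. (2025) used LBR in simulations. Barakat (2026) proved convergence from pairwise comparisons in a class of ordinal potential games. We know of no earlier approximation guarantee that covers all LNE on all populations.

On the clustering side, our potential extends the objectives of generalized $K$-harmonic means (Zhang, 2001) and power $k$-means (Xu and Lange, 2019). Soft membership and extra weight on distant points are known empirically to reduce sensitivity to initialization (Hamerly and Elkan, 2002). The usual objectives have bad local optima (Jin et al., 2016; Qian et al., 2022), and worst-case guarantees for local search rely on long-range swaps (Kanungo et al., 2004). Theorem 2 gives a clustering objective, summed over data points, all of whose local minima are bicriteria approximations.

Several ingredients are borrowed. Searching locally on a surrogate objective is non-oblivious local search (Khanna et al., 1998). Paying marginal contributions is a standard way to obtain a potential game (Monderer and Shapley, 1996). Electrostatic arguments were applied to learning by Panigrahy et al. (2018) and Unterthiner et al. (2018), and critical temperatures for clustering appear in Rose et al. (1990). Our random labels resemble the distance-proportional sampling of Meyerson (2001) and Arthur and Vassilvitskii (2007).

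## 3. The Model of Creator Competition

We specialize the game of Yao et al. (2024a).

1. **Users and creators.** The content space $\mathcal S\subset\mathbb R^d$ is compact and convex, with diameter at most 1. There are $m$ equally likely users $x_1,\dots,x_m\in\mathcal S$, with repetitions allowed. Each of $n\ge2$ creators chooses $s_i\in\mathcal S$. We write $\rho_{ij}=\|s_i-x_j\|$.
2. **Matching and rewards.** The platform shows creator $i$ to user $j$ with probability $P_{ij}(s)$, called her *share* of that user. It pays her $u_i(s)$ in expectation.
3. **Welfare.** A match gives utility $1-\rho_{ij}^p$, where $p\in\{1,2\}$. Welfare is therefore $1-\mathrm{Loss}_p(s)^p$, where
$$\mathrm{Loss}_p(s)=\Big(\frac1m\sum_{j}\sum_iP_{ij}\rho_{ij}^p\Big)^{1/p}.$$
4. **Benchmark.** A planner who places $k$ items and matches perfectly achieves
$$\mathrm{OPT}_{k,p}=\min_{C\subset\mathcal S,\ |C|\le k}\Big(\frac1m\sum_j\mathrm{dist}(x_j,C)^p\Big)^{1/p}.$$

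The case $p=1$ is, up to scaling, the relevance in the synthetic experiments of Yao et al. (2024a).

**Definition 1.** A profile $s$ is an LNE if each $s_i$ maximizes $u_i(\cdot,s_{-i})$ on some neighborhood of $s_i$ in $\mathcal S$.

In one LBR step of size $\eta$, creator $i$ draws a uniform unit vector $g$. If $u_i(s_i+\eta g,s_{-i})\ge u_i(s)$, she moves to the projection of $s_i+\eta g$ onto $\mathcal S$. Otherwise she stays.

## 4. Intervention Mechanism Design

### 4.1 The Need for Responsive Weights

Under the default reward, neither extra creators nor fixed weights remove bad equilibria.

**Proposition 1.** *Take two users at distance 1 and relevance $\sigma_{ij}=1-\rho_{ij}$. Let $P_{ij}\propto e^{\sigma_{ij}/\beta}$ and $u_i=\sum_jw_j\sigma_{ij}P_{ij}$. For all $n\ge2$, $\beta>0$ and fixed weights $w_1\ge w_2>0$, the profile with every creator at $x_1$ is an LNE. It has $\mathrm{Loss}_1=1/2$, while $\mathrm{OPT}_{2,1}=0$.*

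### 4.2 The Platform's Mechanism

The mechanism has a sharpness $a>0$, a reweighting strength $q>0$, and a *tolerance* $\theta_j\ge1$ for each user.

**Matching.** Set
$$h_j=\Big(\sum_i\rho_{ij}^{-a}\Big)^{-1/a},\qquad P_{ij}=(h_j/\rho_{ij})^a .$$
This is a softmax over all creators, with scores $-\ln\rho_{ij}$ and temperature $1/a$. If some creator sits at $x_j$, then $h_j=0$ and user $j$ is matched to such a creator.

The quantity $h_j$ is a soft distance to the nearest content. Since $\sum_iP_{ij}\rho_{ij}^a=nh_j^a$, Jensen's inequality gives, for $p\le a$,
$$h_j\le\min_i\rho_{ij}\le\Big(\sum_iP_{ij}\rho_{ij}^p\Big)^{1/p}\le n^{1/a}h_j.\tag{1}$$

**Weights.** User $j$ has weight $w_j=(h_j/\theta_j)^q$. It decays exponentially in her log-sum-exp score $-\ln h_j$.

**Rewards.** Let $h_{j,-i}$ be $h_j$ computed without creator $i$. Creator $i$ receives
$$u_i(s)=\sum_j\frac{h_{j,-i}^q-h_j^q}{\theta_j^q}=\sum_jw_j\big[(1-P_{ij})^{-q/a}-1\big],\tag{2}$$
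where the first form defines the terms with $h_j=0$.

For small shares, (2) is approximately $(q/a)\sum_jw_jP_{ij}$. This is the user importance reweighting of Yao et al. (2024a), applied to traffic. We depart from their scheme in three ways. Scores are on a logarithmic scale. Weights respond immediately to the current content and are not clipped. Large shares earn a convex bonus.

With
$$\Psi(s)=\sum_jw_j,$$
the utility $u_i$ equals $-\Psi$ plus a term independent of $s_i$. Every minimizer of $\Psi$ is therefore a pure Nash equilibrium, so **an LNE always exists**. Projection onto $\mathcal S$ increases no distance to a user, so LBR never increases $\Psi$.

The analysis rests on one identity. Let $\Delta_i$ be the Laplacian in $s_i$, and put $\kappa=a+2-d$.

**Lemma 1.** *Whenever $h_j>0$,*
$$\Delta_iw_j=q\,w_j\,\frac{P_{ij}}{\rho_{ij}^2}\,\big[(a+q)P_{ij}-\kappa\big].\tag{3}$$
*If $q\ge3$, then at every LNE, $\sum_{j:h_j>0}\Delta_iw_j\ge0$ for every creator $i$.*

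Suppose $\kappa>0$. Users who give a creator a small share then contribute negative terms. Their pulls may cancel, but they cannot hold her in a stable position. Reweighting makes the terms of well-served users negligible. Each creator must therefore own a sizable share of some under-served user, and only a limited number of such shares exist.

Both the sharp matching and the reweighting are needed.

**Proposition 2.** *Let all $\theta_j=1$.*

*(a) If $a\le d-2$, there is a population with $\mathrm{OPT}_{2d,1}=0$ that has an LNE with $\mathrm{Loss}_1=1/2$ for every $n$ and $q$.*

*(b) If $q<1$, then for every $n$ and $a$, the ratio $\mathrm{Loss}_1/\mathrm{OPT}_{2,1}$ is unbounded over populations and their LNE.*

### 4.3 Welfare at Every Local Equilibrium

Define the worst soft distance relative to tolerance, and its benchmark, by
$$H(s)=\max_j\frac{h_j}{\theta_j},\qquad \tau_k=\min_{C\subset\mathcal S,\ |C|\le k}\ \max_j\frac{\mathrm{dist}(x_j,C)}{\theta_j}.$$
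Fix a resolution $\delta\in(0,1/2]$ and put $t=2(a+q)/\kappa$.

**Theorem 1.** *Suppose $a\ge1$, $a>d-2$, $q\ge3$ and $2^{q-2}\ge mt\,\delta^{-(a+2)}$. If $n\ge2tk$, then for every population and all tolerances, every LNE satisfies*
$$H(s)\le\max\{8a\tau_k,\ \delta\}.$$

For $d\ge3$ and any $a>d-2$, Theorem 1 and (1) make the loss on the population of Proposition 2(a) arbitrarily small for suitable $q$ and $n$. The critical temperature is thus exactly $1/(d-2)$.

We call the parameters *standard* if
$$a\ge2d,\qquad L=\log_2(4m/\delta),\qquad q=4aL .$$
In that case $L\ge3$ and $\kappa\ge a/2+2$, so $t\le18L$. Moreover,
$$2^q=2^{2aL}(4m/\delta)^{2a}\ge2^{2aL+4a}\,m\,\delta^{-(a+2)}.\tag{4}$$
Hence Theorem 1 applies whenever $n\ge36Lk$. Combining it with (1) gives the following.

**Corollary 1.** *Use standard parameters with $a=2d+\ln n$ and all $\theta_j=1$. Suppose the users can be covered by $k$ balls of radius $r$, and $n\ge36Lk$. Then at every LNE, every user's expected distance to her recommendation is at most $e\cdot\max\{8ar,\delta\}$.*

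The platform needs to know neither $k$ nor $r$. This worst-user bound is sensitive to outliers and loses a factor proportional to $a$. For total welfare, random tolerances remove both defects.

**Theorem 2.** *Fix any population, $p\in\{1,2\}$, $k\ge1$ and $\varepsilon,\zeta\in(0,1/2]$. Use standard parameters with $a=2d+\varepsilon^{-1}\ln n$. Order the users uniformly at random and set $\theta_j=\ell_j^{1/p}$, where $\ell_j\in\{1,\dots,m\}$ is the position of user $j$. Let*
$$B=1+\varepsilon^{-1}\ln(2k/\zeta),\qquad \mu=Bk\,(8a/\varepsilon)^p .$$
*If $n\ge252L\mu$, then with probability at least $1-\zeta$, all LNE simultaneously satisfy*
$$\mathrm{Loss}_p(s)\le(2+12\varepsilon)\,\mathrm{OPT}_{k,p}+n\delta .\tag{5}$$

The number of creators required is $\tilde O(kd^p)$. It depends on $m$ and $1/\delta$ only logarithmically, so the additive term is cheap to reduce.

The idea is that a large group of similar users contains someone early in the order. Her tolerance is small, so Theorem 1 forces content close to her, and that content serves the whole group.

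A platform that chooses weights using the population can do without extra creators.

**Proposition 3.** *Let $a=2d$ and $q=3$. Restrict the sum in (2) to a set of users with at most $n$ distinct embeddings. Then every LNE places a creator exactly at each of these embeddings.*

For example, take the user nearest to each center of an optimal $n$-item placement, and match all other users to their nearest content. By the triangle inequality, every LNE has loss at most $2\,\mathrm{OPT}_{n,p}$. Unlike Theorem 2, this requires the platform to solve a clustering problem.

## 5. Creator Dynamics

### 5.1 Local Better Response

In a *pass*, the creators take one turn each in a fixed order. A turn consists of a number of LBR steps drawn independently and uniformly from $\{0,\dots,T-1\}$.

**Theorem 3.** *Use standard parameters and $\eta=\delta/(8a)$, and start from any profile. Let $H^*=\max\{8a\tau_k,\delta\}$ and $\zeta\in(0,1/2]$.*

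*(a) Suppose $n\ge73aL^2k$ and $T=\lceil64nqL/(\zeta\eta^2)\rceil$. With probability at least $1-\zeta$, we have $H\le2H^*$ after one pass and after all later LBR steps. The pass takes $O(n^2a^3L^2/(\zeta\delta^2))$ steps.*

*(b) Suppose instead that a uniformly random creator takes each step, and $n\ge73Lk$. Almost surely, $H\le2H^*$ from some time onward.*

*(c) In the setting of Theorem 2, suppose $n\ge511aL^2\mu$. With probability at least $1-2\zeta$, bound (5) holds after one pass as in (a), and after all later LBR steps.*

A distant creator's reward can be exponentially small in $a$. This does not slow her turn, because LBR uses only comparisons and her reward grows geometrically.

### 5.2 The Original Reweighting Algorithm

The same argument gives a conditional guarantee for the cumulative update of Yao et al. (2024a), with their own matching rule and rewards. In this subsection only, users and content lie on the unit sphere in $\mathbb R^d$, with $d\ge2$. Let
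$$\sigma_{ij}=\frac{1+\langle s_i,x_j\rangle}{2},\qquad P_{ij}\propto e^{\sigma_{ij}/\beta},\qquad \pi_j=\sum_iP_{ij}\sigma_{ij}.$$
Utilities are either $\sum_jw_jP_{ij}$ or $\sum_jw_j\sigma_{ij}P_{ij}$, with $w$ fixed within each epoch.

**Proposition 4.** *In epoch $\nu$, let $s^{(\nu)}$ be any LNE for the weights $w^{(\nu)}$. Start from positive weights and update them by $w_j^{(\nu+1)}\propto w_j^{(\nu)}e^{-\alpha\pi_j(s^{(\nu)})}$, with $\alpha>0$ and no clipping. Suppose $k$ balls of radius $\beta$ cover the users and $n\ge11k$. If the satisfactions $\pi_j(s^{(\nu)})$ converge, then all their limits are at least $1-\beta(d+\ln n)$.*

We do not claim that these equilibria exist or that this process converges. Theorems 1–3 need no such hypothesis.

## 6. Conclusion

For distance-based relevance and a shared convex strategy set, reweighting under-served users turns local optimization by creators into a global welfare guarantee. The mechanism needs no estimate of the user distribution.

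The guarantee has costs. It uses more creators than the benchmark, matching without top-$K$ truncation, and weights with a very large range. The dynamics assume exact utility comparisons, and the polynomial time bound assumes turn-taking. It remains open whether $O(k)$ creators suffice for a mechanism of this kind, and what can be guaranteed when creators have different strategy sets.

## References

- D. Arthur and S. Vassilvitskii (2007). k-means++: The advantages of careful seeding. *SODA*.
- A. Barakat (2026). Learning in continuous games from pairwise preference feedback. arXiv:2610.05428.
- O. Ben-Porat and M. Tennenholtz (2018). A game-theoretic approach to recommendation systems with strategic content providers. *NeurIPS*.
- G. Hamerly and C. Elkan (2002). Alternatives to the k-means algorithm that find better clusterings. *CIKM*.
- J. Hron, K. Krauth, M. I. Jordan, N. Kilbertus and S. Dean (2022). Modeling content creator incentives on algorithm-curated platforms. arXiv:2206.13102.
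- C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan (2016). Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*.
- T. Kanungo et al. (2004). A local search approximation algorithm for k-means clustering. *Computational Geometry*.
- S. Khanna, R. Motwani, M. Sudan and U. Vazirani (1998). On syntactic versus computational views of approximability. *SIAM Journal on Computing*.
- A. Meyerson (2001). Online facility location. *FOCS*.
- D. Monderer and L. Shapley (1996). Potential games. *Games and Economic Behavior*.
- S. Ohayon, B. Taitler and O. Ben-Porat (2026). Content creation with spillovers: An incentive design approach. arXiv:2603.14372.
- R. Panigrahy, A. Rahimi, S. Sachdeva and Q. Zhang (2018). Convergence results for neural networks via electrodynamics. *ITCS*.
- S. Prasad, M. Mladenov and C. Boutilier (2023). Content prompting: Modeling content provider dynamics to improve user welfare in recommender ecosystems. Preprint.
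- W. Qian, Y. Zhang and Y. Chen (2022). Structures of spurious local minima in k-means. *IEEE Transactions on Information Theory*.
- K. Rose, E. Gurewitz and G. Fox (1990). Statistical mechanics and phase transitions in clustering. *Physical Review Letters*.
- T. Roughgarden and É. Tardos (2002). How bad is selfish routing? *Journal of the ACM*.
- T. Unterthiner et al. (2018). Coulomb GANs: Provably optimal Nash equilibria via potential fields. *ICLR*.
- K. Wang, R. Xu and B. Li (2025). Lower bias, higher welfare. arXiv:2511.20289.
- J. Xu and K. Lange (2019). Power k-means clustering. *ICML*.
- F. Yao et al. (2023a). How bad is top-K recommendation under competing content creators? arXiv:2302.01971.
- F. Yao et al. (2023b). Rethinking incentives in recommender systems. arXiv:2306.07893.
- F. Yao et al. (2024a). User welfare optimization in recommender systems with competing content creators. arXiv:2404.18319.
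- F. Yao et al. (2024b). Unveiling user satisfaction and creator productivity trade-offs in recommendation platforms. arXiv:2410.23683.
- B. Zhang (2001). Generalized K-harmonic means. *SIAM International Conference on Data Mining*.

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $M=\sum_l\rho_{lj}^{-a}$ and $\rho=\rho_{ij}$. Then $\|\nabla_iM\|=a\rho^{-a-1}$ and $\Delta_iM=a\kappa\rho^{-a-2}$. By the chain rule,
$$\Delta_iM^{-q/a}=-q\kappa\,M^{-q/a-1}\rho^{-a-2}+q(a+q)\,M^{-q/a-2}\rho^{-2a-2}.$$
Substituting $P_{ij}=\rho^{-a}/M$ and dividing by $\theta_j^q$ gives (3).

At an LNE, $s_i$ is a local minimum of $\Psi(\cdot,s_{-i})$ on $\mathcal S$. It is also a local minimum on $\mathbb R^d$, because projecting a nearby point onto $\mathcal S$ keeps it nearby and does not increase $\Psi$.

Consider a user with $h_j=0$, and move creator $i$ to $y$. Then $w_j$ either stays zero or is at most $\|y-s_i\|^q=o(\|y-s_i\|^2)$. The remaining terms of $\Psi$ are smooth near $s_i$. Their sum therefore has zero gradient and a positive semidefinite Hessian at $s_i$. Taking the trace proves the claim. ∎

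**Proof of Theorem 1.** Suppose an LNE has $H>\max\{8a\tau_k,\delta\}$. Call user $j$ *under-served* if $h_j/\theta_j\ge H/2$, and let $j^*$ attain $H$.

*Step 1: every creator has a share above $1/t$ of some under-served user.* Suppose creator $i$ does not. We bound the terms $q^{-1}\Delta_iw_j$ using (3).

For an under-served user, the bracket in (3) is at most $-\kappa/2$, so the term is negative. For $j^*$, the bounds $\rho_{ij^*}\le1$ and $\theta_{j^*}\ge1$ give
$$P_{ij^*}\rho_{ij^*}^{-2}\ge P_{ij^*}\ge h_{j^*}^a\ge H^a.\tag{6}$$
Its term is therefore at most $-(\kappa/2)H^{q+a}$.

For a user with $h_j>0$ who is not under-served, we use $\rho_{ij}\ge h_j$ and $\theta_j\ge1$. Her term is at most $(a+q)w_jh_j^{-2}\le(a+q)(H/2)^{q-2}$.

Lemma 1 now gives
$$(\kappa/2)H^{q+a}\le m(a+q)(H/2)^{q-2}.$$
Hence $H^{a+2}\le mt\,2^{2-q}\le\delta^{a+2}$, which contradicts $H>\delta$.

*Step 2: there are too few such shares.* Let $C$ attain $\tau_k$. For creator $i$, take the user $j$ from Step 1 and assign $i$ to a center $c\in C$ nearest to $x_j$. For every creator $l$,
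$$\|x_j-c\|\le\tau_k\theta_j\le\frac{H\theta_j}{8a}\le\frac{h_j}{4a}\le\frac{\rho_{lj}}{4a}.$$
Thus $\|s_l-c\|/\rho_{lj}$ lies within $1/(4a)$ of 1. By Bernoulli's inequality,
$$\frac{\|s_i-c\|^{-a}}{\sum_l\|s_l-c\|^{-a}}\ge\Big(\frac{4a-1}{4a+1}\Big)^aP_{ij}\ge\frac{P_{ij}}2>\frac1{2t}.$$
For a fixed $c$, the left side sums to 1 over all creators. Each center is therefore assigned fewer than $2t$ creators. This gives $n<2tk$, a contradiction. ∎

## Appendix B. Proof of Theorem 2

Write $\mathrm{OPT}=\mathrm{OPT}_{k,p}$. Fix optimal centers and the induced nonempty clusters. Let $r_j$ be the distance from user $j$ to her center, and put
$$\tau=\frac{\varepsilon\,\mathrm{OPT}}{8a(Bk)^{1/p}},\qquad k'=\lfloor7\mu\rfloor .$$

*Step 1: with probability at least $1-\zeta/2$, we have $\tau_{k'}\le\tau$.* Call $j$ *exceptional* if $r_j>\tau\theta_j$. If $\mathrm{OPT}=0$, no user is exceptional. Otherwise $j$ is exceptional exactly when $\ell_j<(r_j/\tau)^p$. These events have probabilities summing to at most $(\mathrm{OPT}/\tau)^p=\mu$.

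For distinct users $j_1,\dots,j_N$ and integers $0\le b_1\le\dots\le b_N\le m$,
$$\Pr[\ell_{j_l}\le b_l\text{ for all }l]=\prod_{l=1}^N\frac{(b_l-l+1)_+}{m-l+1}\le\prod_{l=1}^N\frac{b_l}m .$$
Take $N=\lceil2e\mu\rceil$ and sum over all sets of $N$ users. The probability that at least $N$ users are exceptional is at most $\mu^N/N!\le2^{-N}\le\zeta/2$.

Outside this event, add a center at each exceptional user. There are now at most $k+2e\mu\le7\mu$ centers, and every user $j$ is within $\tau\theta_j$ of one.

*Step 2: each cluster has a good representative.* Consider a cluster $c$ with $m_c$ users. Its *core* consists of the $\lceil\varepsilon m_c\rceil$ users closest to the center. Let $J_c$ be the core user who comes first in the random order.

At least $(1-\varepsilon)m_c$ users of the cluster are as far from the center as $J_c$, so
$$m_c\,r_{J_c}^p\le\frac1{1-\varepsilon}\sum_{j\in c}r_j^p.\tag{7}$$
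The first $b$ positions miss the core with probability at most $e^{-b\varepsilon m_c/m}$. Take $b=\lceil m\ln(2k/\zeta)/(\varepsilon m_c)\rceil\le Bm/m_c$. By a union bound, with probability at least $1-\zeta/2$,
$$m_c\,\theta_{J_c}^p\le Bm\quad\text{for every cluster }c.\tag{8}$$

*Step 3: the loss bound.* Assume both events hold. Neither depends on the creators' profile. Consider any profile with
$$H\le2\max\{8a\tau,\delta\}.\tag{9}$$
Every LNE qualifies, by Theorem 1 applied with $k'$, because $n\ge36Lk'$.

Since $n^{1/a}\le e^\varepsilon$, inequality (1) shows that some creator is within $e^\varepsilon H\theta_{J_c}$ of $x_{J_c}$. So for $j$ in cluster $c$,
$$\min_i\rho_{ij}\le r_j+r_{J_c}+e^\varepsilon H\theta_{J_c}.$$
Apply (1) again, followed by Minkowski's inequality, (7), (8) and (9):
$$\begin{aligned}
\mathrm{Loss}_p&\le e^\varepsilon\Big[\mathrm{OPT}+\frac{\mathrm{OPT}}{1-\varepsilon}+e^\varepsilon H(Bk)^{1/p}\Big]\\
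&\le e^\varepsilon\Big(1+\frac1{1-\varepsilon}+2\varepsilon e^\varepsilon\Big)\mathrm{OPT}+2e^{2\varepsilon}Bk\delta .
\end{aligned}$$
For $\varepsilon\le1/2$, we have $e^\varepsilon\le1+1.3\varepsilon$ and $(1-\varepsilon)^{-1}\le1+2\varepsilon$. The coefficient of $\mathrm{OPT}$ is thus at most $2+12\varepsilon$. The last term is at most $6Bk\delta\le n\delta$. ∎

## Appendix C. Proof of Theorem 3

We have $H^q\le\Psi\le mH^q$ and $m^{1/q}\le2$. Since LBR never increases $\Psi$, once $H\le H^*$ we have $H\le2H^*$ forever. It therefore suffices to reach $H\le H^*$ once.

Fix a profile with $H>H^*$ and a creator $i$. Write $\bar h_j=h_{j,-i}$. Her utility at position $y$ is $u(y)=\sum_jf_j(y)$, where
$$f_j(y)=(\bar h_j/\theta_j)^q\big[1-(1+z_j(y))^{-q/a}\big],\qquad z_j(y)=\big(\bar h_j/\|y-x_j\|\big)^a.$$
Here $f_j=0$ if $\bar h_j=0$, and otherwise $z_j(x_j)=\infty$.

Call user $j$ *exposed* if $\bar h_j/\theta_j\ge H/2$. Call the creator *anchored* if $z_j(s_i)>1/(2t)$ for some exposed $j$, and *free* otherwise. By (2), (6) and $q\ge a$,
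$$u(s_i)\ge H^q\delta^a\ge\delta^{q+a}.\tag{10}$$

**Lemma 2.** *One LBR step by a free creator increases her utility by at least $\eta^2u(s_i)/16$ in expectation. It increases the logarithm of her utility by at least $\eta^2/32$ in expectation.*

*Proof.* Let $j$ be exposed. Since $z_j(s_i)\le1$, we have $\rho_{ij}\ge\bar h_j\ge\delta/2=4a\eta$. Throughout the ball $\|y-s_i\|\le\eta$, therefore,
$$z_j(y)\le\big(1-\tfrac1{4a}\big)^{-a}z_j(s_i)\le\tfrac43z_j(s_i)\le1/t.\tag{11}$$
On this ball, her share $P=z_j/(1+z_j)$ is at most $1/t$, and her distance to $x_j$ is at most 2. So (3) gives $\Delta f_j=-\Delta_iw_j\ge q\kappa w_jP/8$.

Since $\kappa\le3a/2$, we have $(1-P)^{1+q/a}\ge1-\kappa/(2a)\ge1/4$. The mean value theorem then gives
$$f_j=w_j\big[(1-P)^{-q/a}-1\big]\le4(q/a)w_jP.$$
Hence $\Delta f_j\ge(a\kappa/32)f_j\ge(3d/16)f_j$ on the ball.

In particular, $f_j$ is subharmonic, so its average over any concentric ball is at least $f_j(s_i)$. The derivative of its spherical mean at radius $r$ equals $r/d$ times the ball average of $\Delta f_j$. Integrating from $0$ to $\eta$ yields
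$$\mathbb E f_j(s_i+\eta g)\ge(1+3\eta^2/32)f_j(s_i).$$

At every position, the users who are not exposed contribute between $0$ and $m(H/2)^q$ in total. By (4), $2^q\ge2^{10a}m\delta^{-(a+2)}\ge64m\eta^{-2}\delta^{-a}$. Together with (10), this bounds their contribution by $\eta^2u(s_i)/64$. Therefore
$$\mathbb E\,u(s_i+\eta g)\ge\Big(1+\frac{3\eta^2}{32}\Big)\Big(1-\frac{\eta^2}{64}\Big)u(s_i)\ge\Big(1+\frac{\eta^2}{16}\Big)u(s_i).$$

Each $f_j$ is increasing and concave in $z_j$, and vanishes at $z_j=0$. So (11) also gives $u(s_i+\eta g)\le2u(s_i)$. The variable $Y=(u(s_i+\eta g)/u(s_i)-1)_+$ thus lies in $[0,1]$ and has mean at least $\eta^2/16$. The step multiplies her utility by at least $1+Y$, and $\ln(1+Y)\ge Y/2$. ∎

**Lemma 3.** *Let $C$ attain $\tau_k$. An anchored creator $i$ can be assigned a center $c\in C$ such that*
$$\sum_{l\ne i}\|s_l-c\|^{-a}\le2^{aL}\qquad\text{and}\qquad\|s_i-c\|^{-a}\ge\frac1{4t}\sum_{l\ne i}\|s_l-c\|^{-a}.$$

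*Proof.* Let $j$ be an exposed user with $z_j(s_i)>1/(2t)$, and let $c$ be a center nearest to $x_j$. Then $\|x_j-c\|\le\tau_k\theta_j\le\bar h_j/(4a)$.

Every other creator is at distance at least $\bar h_j$ from $x_j$. The sum over $l\ne i$ is therefore at most $\frac43\bar h_j^{-a}$, and $\frac43\bar h_j^{-a}\le\frac43(2/\delta)^a\le2^{aL}$.

Also $\|s_i-c\|\le(2t)^{1/a}\bar h_j\big(1+\frac1{4a}\big)$, so $\|s_i-c\|^{-a}\ge\frac3{8t}\bar h_j^{-a}$. Comparing this with the bound $\frac43\bar h_j^{-a}$ gives the second claim. ∎

**Proof of (a).** Consider one turn, run for $T$ steps regardless of its drawn length. Call a state *open* if $H>H^*$ and the active creator is free.

Since $u\le m$, the quantity $\ln\max\{u,\delta^{q+a}\}$ ranges over an interval of length at most $2qL$. It never decreases during the turn. By (10) and Lemma 2, it gains at least $\eta^2/32$ in expectation at each open state. The expected number of open states among the first $T$ is thus at most $64qL/\eta^2$.

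The turn length is uniform and independent, so the turn ends in an open state with probability at most $\zeta/n$. With probability at least $1-\zeta$, no turn does.

On that event, suppose $H>H^*$ throughout the pass. Every creator then ends her turn anchored, and we assign her a center by Lemma 3. For $c\in C$, let $Z_c$ be the sum of $\|s_l-c\|^{-a}$ over creators whose turns have ended. These creators do not move again during the pass, so $Z_c$ never decreases.

After the first assignment to $c$, we have $Z_c\ge1$. Just before any assignment to $c$, we have $Z_c\le2^{aL}$. Each assignment multiplies $Z_c$ by at least $1+1/(4t)\ge2^{1/(4t)}$. So $c$ receives at most $2+4taL<73aL^2$ creators. This contradicts $n\ge73aL^2k$. The pass has at most $nT$ steps, which gives the stated time. ∎

**Proof of (b).** Fix a profile with $H>H^*$. Among the anchored creators assigned to a center $c$, apply Lemma 3 to the one farthest from $c$. It shows that there are at most $4t+1<73L$ of them. Some creator is therefore free.

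By Lemma 2 and (10), the next step lowers $\Psi$ by at least $\eta^2\delta^{q+a}/(16n)$ in expectation. Since $0\le\Psi\le m$, the expected time to reach $H\le H^*$ is finite. ∎

**Proof of (c).** On the two events of Appendix B, apply (a) with $k'$ in place of $k$. This gives (9), which implies (5). ∎

## Appendix D. Proofs of the Propositions

**Proposition 1.** A deviation of length $r$ lowers $\sigma_{i1}$ from $1$ to $1-r$ and raises $\sigma_{i2}$ from $0$ to at most $r$. At the given profile, the derivative of $\sigma_{ij}P_{ij}$ in $\sigma_{ij}$ is $\frac1n\big[1+\sigma_{ij}(1-\frac1n)/\beta\big]$. Utility therefore changes by at most
$$-\frac rn\Big[w_1-w_2+\frac{w_1(1-1/n)}\beta\Big]+O(r^2),$$
which is negative for small $r>0$. ∎

**Proposition 2.** (a) Let $\mathcal S$ be the ball of radius $1/2$, with users at $\pm e_l/2$ for $l=1,\dots,d$. Place all creators at the origin. By symmetry, $\nabla_i\Psi=0$ and the Hessian in $s_i$ is a multiple of the identity. Its trace is positive by (3), because $\kappa\le0$. The profile is thus an LNE.

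(b) Put $n$ distinct users in a ball of radius $r$, and one more user at distance at least $1/2$ from that ball. Place one creator on each of the first $n$ users. A deviation of length $\xi$ raises the term of the creator's own user by $(1+o(1))\xi^q$. It changes the far user's term by $O(\xi)$ and leaves the others at zero. Since $q<1$, the profile is an LNE. Its loss is at least $1/(2n+2)$, while $\mathrm{OPT}_{2,1}\le r$. Let $r\to0$. ∎

**Proposition 3.** Merge users with equal embeddings by adding their weights. Suppose the set $J$ of weighted users with $h_j>0$ is nonempty. By Lemma 1, each creator $i$ has some $j\in J$ with
$$P_{ij}\ge\frac\kappa{a+q}=\frac{d+2}{2d+3}>\frac12 .$$
These users are distinct. So $|J|=n$, and we may index them so that $P_{ii}>1/2$.

We have $\|\nabla_iw_j\|=\gamma_jP_{ij}^{1+1/a}$, where $\gamma_j=qw_j/h_j>0$. Since $\nabla_i\Psi=0$,
$$\gamma_iP_{ii}^{1+1/a}\le\sum_{j\ne i}\gamma_jP_{ij}^{1+1/a}.$$
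Summing over $i$ gives a contradiction, because for every $j$,
$$\sum_{i\ne j}P_{ij}^{1+1/a}\le(1-P_{jj})^{1+1/a}<P_{jj}^{1+1/a}.\qquad∎$$

**Proposition 4.** Normalize the weights to sum to 1, and pass to a subsequence along which $(w^{(\nu)},s^{(\nu)})\to(w,s)$. Since satisfactions converge, the update forces $w$ to be supported on users with the smallest limit. Let $\Delta$ denote the spherical Laplacian. The necessary condition $\Delta_iu_i\le0$ passes to the limit.

Replacing a user by the center of her ball changes each score by at most $\beta/2$. It therefore changes each share by a factor of at most $e$. Hence fewer than $4ek<11k$ creators have a share above $1/4$ of any user. Fix a creator $i$ all of whose shares are at most $1/4$.

Write $\sigma=\sigma_{ij}$ and $P=P_{ij}$. On the sphere, $\|\nabla\sigma\|^2=\sigma(1-\sigma)$ and $\Delta\sigma=-(d-1)(\sigma-\frac12)$. If $\sigma\le1-\beta d$, then
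$$G:=\Delta\sigma+\frac{\|\nabla\sigma\|^2}{2\beta}\ge\frac{(d-1)(1-\sigma)+\sigma}2>0 .$$
Since $P\le1/4$, it follows that
$$\Delta P=\frac{P(1-P)}\beta\Big[\Delta\sigma+\frac{1-2P}\beta\|\nabla\sigma\|^2\Big]\ge\frac{P(1-P)}\beta G>0,$$
$$\Delta(\sigma P)=\sigma\Delta P+P\Big[\Delta\sigma+\frac{2(1-P)}\beta\|\nabla\sigma\|^2\Big]\ge PG>0 .$$
Under either reward, $\Delta_iu_i\le0$ thus requires $\sigma_{ij}>1-\beta d$ for some $j$ in the support of $w$.

Finally, $\pi_j$ equals $\beta\ln\sum_le^{\sigma_{lj}/\beta}$ minus $\beta$ times the entropy of her matching distribution. Hence $\pi_j\ge\sigma_{ij}-\beta\ln n\ge1-\beta(d+\ln n)$. This user has the smallest limit, so the bound holds for all users. ∎
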